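# Which Search Controllers Inherit a Conformal Pruning Guarantee? Tight Beam-Width Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-CF (Qian et al., 2026) calibrates a pruning threshold on runs of an unpruned search controller and certifies that the controller's solution path survives. The deployed controller may still miss that path, because the deleted branches may be the ones that told it where to look. We ask how much a controller can learn from failed branches if the certificate must carry over to deployment for every task distribution and every evaluator. We prove that every deterministic controller with this property and a budget of $B$ expansions is simulated by a beam search of width $B(\ln B+1)$. This beam search never backtracks and forgets every abandoned branch. Width $B(\ln B-42)$ is sometimes necessary. For randomized controllers, the width needed to reach every node that the controller expands with probability at least $\theta$ is $\Theta(B^2/\theta)$ in the worst case. Without the requirement, no finite width suffices even for $B=2$. UCT fails the requirement: after a pruning that deletes only dead ends, any controller may need budget $2^{\Omega(B/\log B)}$ to recover its solutions. Our lower bound also determines the Brian–Larson hypergraph function as $H(n)=n\ln n+O(n)$, sharpening the asymptotic formula obtained in 2026.

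## 1 Introduction

A failed branch of a search tree contains no solution, but it often contains information. Monte Carlo tree search backs up its reward, and a reflective language agent reads its error message. A pruning filter that never deletes a solution can therefore still make a search fail.

PAC-CF makes this issue concrete. It runs a *native* controller without the filter and records how far the solution path falls below the best score at each frontier. A conformal quantile of these gaps is then frozen as a pruning threshold, and the filter is placed in front of the otherwise unchanged controller. The guarantee makes no assumption on the evaluator that supplies the scores, but it concerns native trajectories only. Qian et al. study the deployed trajectories empirically and leave guarantees for them to future work.

We keep their calibration fixed and ask about the controller. Best-first search inherits the guarantee for a simple reason: the priority of a node ignores what happened in other branches. Must every controller that inherits the guarantee be nearly as indifferent to its failures? We show that it must, and we determine by how much. Our contributions are:

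- **Transfer:** A controller inherits the guarantee exactly when deleting other branches never lowers its chance of reaching a set of nodes. UCT violates this condition so strongly that only an exponentially larger deployment budget can compensate (Propositions 1 and 2).
- **Simulation:** Every controller that inherits the guarantee is simulated by a beam search. The width is $B(\ln B+1)$ for deterministic controllers and $eB^2/\theta$ for randomized ones, at any depth and branching factor. The bounds extend to deployment by a different algorithm with a larger budget (Theorem 3).
- **Tightness:** The deterministic bound is optimal up to an additive $O(B)$, and the randomized bound up to a constant factor (Theorems 4 and 5). The first construction also improves the best known bound for an extremal hypergraph problem (Corollary 6).

## 2 Related Work

**Calibrated pruning.** Conformal Path Reasoning calibrates sets of paths in a knowledge graph (Lin et al., 2026). CHASE calibrates the smallest threshold at which a pruned search succeeds (Kien and Trung, 2026). Its guarantee does cover the deployed search, which is an exhaustive dynamic program whose outputs are nested in the threshold. We study budgeted controllers that adapt to feedback, and we bound the whole class for which native calibration suffices.

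**Anomalies and monotonicity.** An apparent improvement can make an algorithm worse. Examples are more memory in paging (Bélády et al., 1969), stronger dominance tests in branch-and-bound (Ibaraki, 1977), and wider beams (Lemons et al., 2022). The last two works also identify algorithms free of the anomaly. UCT is known to be slow on some trees (Coquelin and Munos, 2007). In our example it is fast until dead ends are removed. Our monotonicity condition is a search version of the heredity axiom of choice theory (Chernoff, 1954). We know of no earlier bound on what adaptivity can achieve under this condition.

**Unique coverage.** A family of sets *uniquely covers* a point if exactly one member contains it. Demaine et al. (2008) showed that some subfamily always uniquely covers an inverse-logarithmic fraction of the union. Brian and Larson (2021) define $H(n)$ as the largest union of a family in which no subfamily uniquely covers more than $n$ points. They prove
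$$\tfrac12 n\log_2 n-O(n)\le H(n)\le\sum_{k=1}^n n/k .$$
Similar bounds arise in house allocation (Asinowski et al., 2016). In 2026, a construction by GPT-5.4 Pro, elicited by Barreto and Price, gave $H(n)=(1+o(1))n\ln n$ (Epoch AI, 2026; Math Inc., 2026). We know of no earlier lower bound with a linear error term.

Our deterministic upper bound reduces controllers to this problem and then uses a variant of the Brian–Larson count. Our randomized upper bound uses the sampling argument of Clarkson and Shor (1989). Our deterministic lower bound uses random sets at many densities, as in Alon et al. (1991) and Demaine et al. (2008), with the harmonic weighting that also underlies the 2026 construction. It has to control adaptive runs as well as fixed subfamilies, while losing only $O(B)$.

## 3 Preliminaries

**Instances and controllers.** An *instance* $I$ is a finite rooted tree. Edges carry actions, distinct among siblings, and non-root nodes carry responses. Both are arbitrary strings. A node is named by its action sequence, so one node can belong to many instances. Its *trajectory* $h_I(v)$ consists of that sequence and the responses of its strict ancestors.

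Expanding a node reveals its response and the actions leading to its children. The root is expanded for free. A *controller* $\Pi$ with budget $B\ge1$ repeatedly expands a child of an expanded node, and stops after at most $B$ expansions. Its choices may depend on everything revealed and on a random seed. Heuristic scores that it reads are part of the actions. Rollout values and reflections are part of the responses.

For a set $G$ of non-root nodes, let $p_\Pi(I,G)$ be the probability that $\Pi$ expands a node of $G$. We write $p_\Pi(I,v)$ when $G=\{v\}$.

**Score-gap pruning.** A *task* $(I,G,s)$ consists of an instance, a set $G$ of accepted nodes, and a filter score $s(v)$ for each non-root node. The filter may use any evaluator, so $s$ need not agree with the scores that the controller reads. A search succeeds, and ends, when it first expands an accepted node. Until then its course does not depend on $G$.

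The *gap* of $v$ is the largest score among $v$ and its siblings, minus $s(v)$. For $\tau\ge0$, the filtered instance $I_\tau$ is obtained by deleting every subtree whose root has gap greater than $\tau$.

Write $I'\preceq I$ if $I'$ arises from $I$ by deleting subtrees so that every surviving internal node keeps a child. Always $I_\tau\preceq I$.

**Calibration and inheritance.** We follow Algorithm 1 of Qian et al. with zero slack. Run $\Pi$ on independent tasks until it has succeeded $n$ times. For each success, record the largest gap $C$ on the path to the accepted node found. For $Q\in(0,1)$, let $\widehat\tau_Q$ be the $\lceil(n+1)Q\rceil$-th smallest record, where $n$ is large enough for this rank to exist. Their Proposition 2 gives, on a fresh task,
$$\Pr(\Pi\text{ succeeds and }C\le\widehat\tau_Q)\ \ge\ Q\Pr(\Pi\text{ succeeds}).\tag{1}$$
A deployed controller $\Pi'$ *inherits from $\Pi$ at level $Q$* if
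$$\Pr(\Pi'\text{ succeeds on }I_{\widehat\tau_Q})\ \ge\ Q\Pr(\Pi\text{ succeeds on }I)\tag{2}$$
for every such $n$ and every task distribution on which $\Pi$ succeeds with positive probability. PAC-CF deploys $\Pi'=\Pi$.

We call $\Pi$ *monotone* if $p_\Pi(I',G)\ge p_\Pi(I,G)$ whenever $G\subseteq I'\preceq I$.

**Beam search.** A beam search starts from $U_0=\{\text{root}\}$. At depth $d$ it forms the set $V_d$ of children of $U_{d-1}$, selects $U_d\subseteq V_d$, and expands $U_d$. The selection is a deterministic function of the candidate trajectories $\{h_I(v):v\in V_d\}$ alone. The search thus never returns to an earlier depth and retains nothing from abandoned branches. Its *width* is the supremum of $|U_d|$.

For $\theta\in(0,1]$, let $w_\theta(\Pi)$ be the least width of a beam search that, on every instance $I$, expands every node $v$ with $p_\Pi(I,v)\ge\theta$. For deterministic $\Pi$ we write $w(\Pi)$. In that case the beam search solves every task that $\Pi$ solves.

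Our lower bounds use a single frontier. Suppose the root has $N$ given children, and each is expanded with probability at least $\theta$ under some assignment of responses. A beam search selects before it sees any response, so $w_\theta(\Pi)\ge N$.

**Running example: following a hint.** Consider the controller that expands a child $u$ of the root and then the sibling named in the response of $u$. It has budget 2 and infinite width. It is not monotone, since deleting $u$ removes the hint.

With only two possible targets it can be made monotone: if $u$ is absent, expand both. This gives budget 2 and width 3.

The idea iterates. Take two disjoint copies of such a monotone controller with budget $b$, and add $b$ hint nodes. Expand all hint nodes that are present. Run the first copy unless some hint is 1, and run the second unless some hint differs from 1. The result is monotone with budget $2b$. When $B$ is a power of two, this gives width $B(1+\frac12\log_2B)$, by the same recursion as in the Brian–Larson lower bound. Monotone controllers can therefore gain something from failed branches.

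## 4 Methodology

We first turn inheritance into a condition on single instances. We then bound the width of all controllers satisfying that condition, and show that the bounds are attained.

### 4.1 When native calibration transfers

**Proposition 1 (Inheritance and monotonicity).**

(a) If $\Pi'$ inherits from $\Pi$ at level $Q$, then
$$p_{\Pi'}(I',G)\ge Q\,p_\Pi(I,G)\qquad\text{whenever }G\subseteq I'\preceq I.\tag{3}$$

(b) A controller inherits from itself at every level if and only if it is monotone. A deterministic controller that inherits from itself at one level is monotone.

(c) Best-first search is monotone if the priority of $v$ depends only on $h_I(v)$ and ties are broken by a fixed order on nodes.

*Proof: Appendix A.1.*

Part (c) covers A* and Levin tree search, provided that priors are not renormalized after pruning.

For UCT (Kocsis and Szepesvári, 2006) we use the following version. Responses are rewards in $[0,1]$. Let $N(a)$ be the number of expanded nodes in the subtree of $a$, and let $\bar r(a)$ be their mean reward. Each iteration descends from the root. At a node $z$ with an unexpanded child, it expands the first such child and ends. Otherwise it moves to a child $a$ maximizing
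$$\bar r(a)+c\sqrt{\ln N(z)/N(a)}$$
among those whose subtrees are not fully expanded.

**Proposition 2 (UCT cannot be repaired cheaply).** Fix $c\ge0$. Let $m=\max\{5,\lceil16c^2\ln B\rceil\}$ and suppose $D=\lfloor B/(2m+1)\rfloor\ge1$. There is a task distribution, with filter scores equal to rewards, on which:

1. UCT with budget $B$ always succeeds;
2. PAC-CF deletes only unaccepted leaves, at every level $Q$;
3. every controller with budget $B'$ succeeds on the filtered instance with probability at most $B'2^{-D}$.

*Proof: Appendix A.2.*

The solution path survives on every one of these tasks. A path-survival diagnostic would therefore report no failure on either native or deployed runs.

### 4.2 Simulation by beam search

**Theorem 3 (Width upper bounds).** Let $\Pi$ and $\Pi'$ have budgets $B$ and $B'$, and suppose they satisfy (3) for some $Q\in(0,1]$.

(a) If $\Pi$ is deterministic, then $w(\Pi)\le\dfrac{B'}{Q}(\ln B+1)$.

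(b) In general, $w_\theta(\Pi)\le\dfrac{eBB'}{Q\theta}$.

In particular, a monotone controller has $w_\theta(\Pi)\le eB^2/\theta$, and a deterministic monotone controller has $w(\Pi)\le B(\ln B+1)$.

*Proof: Appendix B.*

The beam keeps a candidate if $\Pi$ would expand it, with probability at least $\theta$, in some instance consistent with the current trajectories. Different candidates may need incompatible instances. Pruning can erase the places where those instances disagree. By (3), the deployed controller must then serve many of them within one budget.

### 4.3 Matching lower bounds

**Theorem 4 (Deterministic controllers).** For every $B$ there is a deterministic monotone controller with budget $B$ and $w(\Pi)\ge B(\ln B-42)$.

*Proof: Appendix C.1.*

The controller maintains $B$ hypotheses, each of which recommends a random set of candidates. It follows every hypothesis that no response has contradicted. Pruning removes evidence, so it can only keep more hypotheses alive. The main work is to show that the budget holds for all prunings and all responses.

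**Theorem 5 (Randomized controllers).** Let $B\ge8$, $m=\lfloor B/2\rfloor-1$ and $\theta\in(0,1]$. There is a randomized monotone controller with budget $B$ and
$$w_\theta(\Pi)\ge\lfloor1/\theta\rfloor\,\lfloor m^2/2\rfloor .$$

*Proof: Appendix C.2.*

## 5 Consequences

**Summary of regimes.** The table gives the largest width required by a controller with budget $B$.

| Controller class | Lower bound | Upper bound |
|---|---|---|
| Deterministic, monotone | $B\ln B-42B$ | $B\ln B+B$ |
| Randomized, monotone | $(\frac18-o(1))\lfloor1/\theta\rfloor B^2$ | $eB^2/\theta$ |
| Unrestricted, $B\ge2$ | $\infty$ | none |

Theorem 3 also bounds the cost of repair. Any algorithm that inherits from a deterministic $\Pi$ at level $Q$ needs budget at least $Q\,w(\Pi)/(\ln B+1)$.

**Fixing the seed can destroy the guarantee.** For $\theta=1$, the controller of Theorem 5 expands each candidate on every seed when all responses name that candidate. Each fixed seed therefore gives a deterministic controller of width $\Omega(B^2)$. For large $B$, Theorem 3(a) shows that none of these is monotone, although their mixture is.

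**Hypergraphs without large partitions.** The proof of Theorem 3(a) shows that every deterministic monotone controller has $w(\Pi)\le H(B)$. Combining this with Theorem 4 and the upper bound of Brian and Larson gives the following.

**Corollary 6.** For every $n\ge1$, we have $n\ln n-42n\le H(n)\le n\ln n+n$.

**Limitations and Scope.** The upper bounds concern guarantees that hold for every filter evaluator. They fail if the controller is promised that the filter uses its own scores, since it can then take a hint from the top-scored candidate, which is never pruned. Proposition 2 and the sufficiency of monotonicity hold with or without that promise.

Sufficiency uses labels from the recorded native run, as in Algorithm 1 of Qian et al. With exact reachability labels, which they also use, the certified continuation need not be one that the controller found.

Width counts expansions per depth, so reaching depth $d$ can cost $d$ times the width. The selection rule compares the candidates jointly, and we do not claim that it is efficiently computable. Theorems 4 and 5 use responses of $O(\log B)$ bits, whereas the running example uses one bit. We have not optimized the constants $42$ and $1/8$.

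## 6 Conclusion

Native calibration carries over to deployment, for all evaluators, exactly when the controller is monotone. Such a controller can be replaced by a search that never backtracks, with width $B\ln B+O(B)$ in the deterministic case and $\Theta(B^2/\theta)$ in the randomized case. A controller that gains more than this from failed branches needs a different calibration, a larger deployment budget, or an assumption on the evaluator.

## AI Use Statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been formally verified.

## Appendix A. Transfer of Native Calibration

### A.1 Proof of Proposition 1

**(a)** We may assume $p_\Pi(I,G)>0$. Give score 1 to the nodes of $I'$ and score 0 to the others, and put all probability on this task. Nodes of $I'$ have gap 0. The root of each maximal deleted subtree has a surviving sibling, so it has gap 1. Hence $I_0=I'$. Since $G\subseteq I'$, every calibration record is 0, and $\widehat\tau_Q=0$. Now (2) is (3).

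**(b)** Necessity follows from (a) by letting $Q\to1$. For a deterministic controller both probabilities in (3) are 0 or 1, so one level suffices.

Conversely, let $\Pi$ be monotone. Fix the test task and a value $\tau$ of $\widehat\tau_Q$. If the native run succeeds with $C\le\tau$, it expands a node of $G\cap I_\tau$. This event has probability at most
$$p_\Pi(I,G\cap I_\tau)\le p_\Pi(I_\tau,G\cap I_\tau),$$
and the right side is the deployed success probability. Average over the task and $\tau$, and apply (1).

**(c)** We claim that the run on $I'$ begins with those nodes of the run on $I$ that lie in $I'$, in the same order. Suppose the two runs have expanded $E$ and $E\cap I'$ respectively. The nodes available to the second run are exactly the nodes of $I'$ available to the first, and they have the same priorities. If the next choice of the first run lies in $I'$, it is therefore also the next choice of the second. The claim follows by induction and implies monotonicity. ∎

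### A.2 Proof of Proposition 2

**The distribution.** Start with a complete binary tree of depth $D$, called the skeleton, whose non-root nodes have reward 1. The only accepted node $v$ is a uniformly random skeleton node of depth $D$.

Give each skeleton node of depth $1,\dots,D-1$ an additional $m$ leaves of reward 1, listed before its skeleton children. If that node is not an ancestor of $v$, also give it $m$ leaves of reward 0, listed first. The names of the reward-1 nodes do not depend on $v$.

**The filtered instance.** All gaps on the path to $v$ are 0, so $\widehat\tau_Q=0$. The filter deletes exactly the reward-0 leaves, which proves item 2. What remains is independent of $v$. A controller expands at most $B'$ of its $2^D$ deepest skeleton nodes, which proves item 3.

**The native run.** Call a skeleton node a *wrong turn* if its parent is on the path to $v$ and it is not. We claim that every wrong turn $b$ has $N(b)\le m$ until $v$ is expanded.

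Consider the first iteration that would violate the claim. It enters a wrong turn $b$ with $N(b)=m$. The expanded nodes there are $b$ and $m-1$ reward-0 leaves. All counts are at most $B$, so the index of $b$ is at most
$$\frac1m+c\sqrt{\frac{\ln B}{m}}\le\frac15+\frac14<\frac12 .$$
The skeleton sibling $a$ of $b$ is already expanded. It is eligible because its subtree contains $v$. Each expanded reward-0 leaf below $a$ lies under a wrong turn $b'$ whose parent is in the subtree of $a$. There are fewer than $m$ such leaves for each $b'$, and the $m$ reward-1 leaves of its parent were expanded before $b'$. Distinct wrong turns have distinct parents, so $\bar r(a)\ge1/2$. Thus UCT prefers $a$ to $b$, a contradiction.

Up to and including the expansion of $v$, each of the $D$ depths therefore accounts for at most one path node, its $m$ leaves, and $m$ nodes in the subtree of a wrong turn. The total is at most $D(2m+1)\le B$, which proves item 1. ∎

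## Appendix B. Upper Bounds on Width

### B.1 Lemma 7: statement and proof

This variant of Theorem 3.7 of Brian and Larson (2021) takes the sizes of the sets into account.

**Lemma 7.** Let a finite set $U$ be the union of a family of sets of size at most $B$. If no subfamily uniquely covers more than $M$ points, then $|U|\le M(\ln B+1)$.

*Proof.* Pass to a minimal subfamily with union $U$, and let $m$ be its size. Each member has a point lying in no other member, so $m\le M$.

Order the members uniformly at random. Let $u_k$ be the number of points uniquely covered by the first $k$ members, so $u_k\le\min\{M,kB\}$. By symmetry, the probability that a given point is counted in $u_k$ is $k$ times the probability that the $k$-th member is the first to contain it. Hence
$$|U|=\sum_{k=1}^m\frac{\mathbb E u_k}{k}\le\sum_{k=1}^m\min\Big\{\frac Mk,B\Big\}\le\int_0^M\min\Big\{\frac Mx,B\Big\}\,dx=M(\ln B+1).\qquad∎$$

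### B.2 Proof of Theorem 3

**The selection rule.** Let $V$ be the set of candidates at depth $d$. Call an instance *compatible* if it contains every node of $V$ with its observed trajectory. Select
$$U=\{v\in V:\ p_\Pi(J,v)\ge\theta\text{ for some compatible }J\}.$$
This rule depends only on the candidate trajectories.

The true instance $I$ is always compatible. If $p_\Pi(I,v)\ge\theta$, the same holds for every non-root ancestor of $v$. By induction on depth, the beam search expands $v$. It remains to bound $|U|$.

**Splicing.** Let $K\subseteq V$ be nonempty. For each $v\in K$, choose a subtree $S_v$, including a response for $v$ itself. Let $T$ be the instance consisting of the strict ancestors of $K$, with their observed responses, and the subtree $S_v$ at each $v\in K$.

For a compatible $J$, let $J^K$ be $J$ with its subtree at each $v\in K$ replaced by $S_v$. Then $T\preceq J^K$. Indeed, delete the subtree of every node of depth at most $d$ that is neither in $K$ nor an ancestor of $K$. What remains is $T$, and every surviving internal node keeps a child.

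Now choose any compatible instance $J_v$ for each $v\in K$. By (3) and the budget of $\Pi'$,
$$\sum_{v\in K}p_\Pi(J_v^K,v)\ \le\ \frac1Q\sum_{v\in K}p_{\Pi'}(T,v)\ \le\ \frac{B'}Q.\tag{4}$$
The outer inequality is trivial for empty $K$.

**(a)** For compatible $J$, let $E(J)$ be the set of nodes of $V$ that $\Pi$ expands on $J$. These sets have size at most $B$ and union $U$.

Take any subfamily $E(J_1),\dots,E(J_r)$, and let $K$ be the set that it uniquely covers. For $v\in K$, let $J_v$ be the one instance $J_i$ with $v\in E(J_i)$, and let $S_v$ be the subtree of $J_v$ at $v$.

Then $J_i^K$ differs from $J_i$ only in subtrees rooted in $K\setminus E(J_i)$. The run on $J_i$ expands none of these roots, so the run on $J_i^K$ is identical. Every term on the left of (4) is therefore 1, and $|K|\le B'/Q$. Lemma 7 gives (a).

When $B'=B$ and $Q=1$, the bound $|K|\le B$ also gives $|U|\le H(B)$, as used in Corollary 6.

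**(b)** For each $v\in U$, fix a compatible $J_v$ with $p_\Pi(J_v,v)\ge\theta$. Let every $S_v$ be a leaf with the empty response. Form $K$ by including each node of $U$ independently with probability $1/B$.

Fix $v$ and a seed on which $\Pi$ expands $v$ in $J_v$. At most $B-1$ nodes of $U$ are expanded before $v$. With probability at least
$$\frac1B\Big(1-\frac1B\Big)^{B-1}\ge\frac1{eB},$$
the set $K$ contains $v$ and none of those nodes. In that case the run on $J_v^K$ with the same seed makes the same observations until it chooses $v$, so it also expands $v$. Averaging over seeds,
$$\mathbb E_K\big[\mathbf 1\{v\in K\}\,p_\Pi(J_v^K,v)\big]\ge\frac{\theta}{eB}.$$
Summing over $v\in U$ and applying (4) gives $|U|\theta/(eB)\le B'/Q$. ∎

## Appendix C. Lower Bounds on Width

Both controllers below have a fixed list of candidate actions. They expand only children of the root whose actions are on that list. They are thus defined on all instances, and pruning affects them only by removing candidates. We write $x_v$ for the response of candidate $v$, and $[N]=\{1,\dots,N\}$.

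### C.1 Proof of Theorem 4

The claim is trivial for $B<128^8$, since then $\ln B<42$. Assume $B\ge128^8$.

**Step 1: the controller.** The candidates are ordered, and each candidate $v$ has a set $P_v\subseteq[B]$ of hypotheses. Start with the live set $A=[B]$, and process the candidates that are present in order. If $P_v\cap A=\varnothing$, skip $v$. Otherwise expand $v$, and remove from $A$ every $p\in P_v$ with $p\ne x_v$.

By induction, $p$ is live when $v$ is processed if and only if $x_u=p$ for every earlier present candidate $u$ with $p\in P_u$. Removing candidates can only enlarge the live set at $v$, so the controller is monotone.

If $p\in P_v$ and all responses equal $p$, then $v$ is expanded. The width is therefore at least the number of candidates with $P_v\ne\varnothing$. We now choose the sets so that no run makes more than $B$ expansions.

**Step 2: random sets.** Let $L=\lfloor B^{1/8}\rfloor$, and define
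$$\rho_j=(j/L)^8,\qquad n_j=\Big\lfloor\frac{8B}{j+9}\Big\rfloor,\qquad t_j=\Big\lceil\frac B{j^7}\Big\rceil .$$
The candidates form layers $j=L,L-1,\dots,128$, processed in this order. Layer $j$ has $n_j$ candidates. For each of them, $P_v$ contains each hypothesis independently with probability $\rho_j$. In this range,
$$n_j\le B,\qquad t_j\le2B/j^7,\qquad\rho_jt_j\ge j .$$

For $A\subseteq[B]$, let $X_j(A)$ count the candidates of layer $j$ with $|P_v\cap A|\ge1$. Let $Y_j(A)$ count those with $|P_v\cap A|\ge2$. We require that, for all $128\le i,j\le L$ and all $A$ with $|A|\le t_i$,
$$X_j(A)\le\mathbb EX_j(A)+B/i^3,\qquad Y_j(A)\ge\mathbb EY_j(A)-B/i^3.\tag{5}$$
By Hoeffding's inequality, each of these fails with probability at most $\exp(-2B/i^6)$. The number of sets of size at most $t_i$ is at most
$$(eB/t_i)^{t_i}\le\exp\big(2B(1+7\ln i)/i^7\big)\le\exp(B/i^6),$$
because $2(1+7\ln i)\le i$ for $i\ge128$. So (5) fails with probability at most
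$$2L^2\exp(-B/L^6)\le2B^{1/4}\exp(-B^{1/4})<\tfrac12 .$$

The expected number of empty sets $P_v$ is at most $B\sum_{j\ge128}e^{-j^8}\le B/2$. By Markov's inequality, there are at most $B$ of them with probability at least $1/2$. Fix an outcome with this property that also satisfies (5). Since $8\ln137<40$, the number of nonempty sets is at least
$$\sum_{j=128}^Ln_j-B\ \ge\ 8B\ln\frac{L+10}{137}-L-B\ \ge\ B\ln B-42B .$$

**Step 3: the cost of one layer.** Fix any set of present candidates and any responses. Let $A_j$ be the live set before layer $j$ and $A_{j-1}$ the live set after it. Put $a_j=|A_j|$, and let $c_j$ be the number of expansions in layer $j$.

The set $P_v$ of an expanded candidate meets $A_j$. It has at most one element in $A_{j-1}$, since only $x_v$ can survive. Every candidate counted by $Y_j(A_{j-1})$ is also counted by $X_j(A_j)$. Therefore
$$c_j\le X_j(A_j)-Y_j(A_{j-1}).\tag{6}$$
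Let $i$ be the largest $j\in\{128,\dots,L\}$ with $a_{j-1}\le t_j$. If there is none, put $i=127$.

**Step 4: layers $j>i$.** Here $A_{j-1}$ contains a set $A'$ of size $t_j$. For a fixed set of this size, $|P_v\cap A'|$ is binomial with mean at least $j$. By the Chernoff bound, it is at most 1 with probability at most $e^{-j/8}\le j^{-3}$. Using (6), and (5) with both indices equal to $j$,
$$c_j\le n_j-Y_j(A')\le2B/j^3 .$$
Hence $\sum_{j>i}c_j\le B/i^2$. If $i=127$, the proof is complete.

**Step 5: layers $j\le i$.** The sets $A_{i-1},\dots,A_{127}$ have size at most $t_i$, so (5) applies to all of them. Put $z_i=0$, and $z_j=(1-\rho_j)^{a_j}$ for $127\le j<i$. For $128\le j\le i$,
$$X_j(A_j)\le n_j(1-z_j)+B/i^3,$$
where the case $j=i$ is trivial.

Let $y_j$ and $u_j$ be the probabilities that a $\mathrm{Binomial}(a_{j-1},\rho_j)$ variable equals 0 and 1 respectively. Then (5) and (6) give
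$$c_j\le n_j(y_j-z_j+u_j)+2B/i^3.\tag{7}$$
We have $y_j\ge z_j$, because $a_{j-1}\le a_j$. Next, $(1-1/j)^{-8}\ge1+8/j$ gives $\rho_j-\rho_{j-1}\ge8\rho_j/(j+8)$. The function $r\mapsto(1-r)^{a_{j-1}}$ is convex on $[0,1]$ and has derivative $-u_j/\rho_j$ at $\rho_j$. Hence
$$z_{j-1}-y_j\ \ge\ (\rho_j-\rho_{j-1})\frac{u_j}{\rho_j}\ \ge\ \frac{8u_j}{j+8}.$$
It follows that $0\le y_j-z_j+u_j\le\frac{j+8}8(z_{j-1}-z_j)$. Substituting in (7) and using $j\le i$,
$$c_j\le B\,\frac{i+8}{i+9}\,(z_{j-1}-z_j)+\frac{2B}{i^3}.$$
The differences telescope to $z_{127}-z_i\le1$, and there are at most $i$ terms. Together with Step 4,
$$\sum_jc_j\le B\Big(1-\frac1{i+9}+\frac3{i^2}\Big)<B .\qquad∎$$

### C.2 Proof of Theorem 5

It suffices to treat $\theta=1$. For general $\theta$, take $\lfloor1/\theta\rfloor$ copies on disjoint candidate lists and run one chosen uniformly at random. A mixture of monotone controllers is monotone, and each copy is chosen with probability at least $\theta$.

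**The controller.** Let $N=\lfloor m^2/2\rfloor$. Since $m\ge3$, we have $N\ge m+1$. The candidates are $[N]$, and $S$ is the set of those present. If $S$ is empty, stop. Otherwise proceed as follows, reusing the response of any node that is already expanded.

1. Expand a uniformly random subset of $S$ of size $\min\{m,|S|\}$.
2. Independently draw a uniformly random $Z\subseteq[N]$ of size $m+1$. Let $R=Z\cap S$ if this is nonempty. Otherwise let $R$ consist of one uniformly random element of $S$. Expand $R$.
3. If all responses in $R$ name the same candidate $v\in S$, expand $v$.

There are at most $2m+2\le B$ expansions. If $S=[N]$ and all responses name $v$, then $v$ is always expanded. Hence $w_1(\Pi)\ge N$.

**Reduction to one deletion.** Fix the responses, a nonempty $G\subseteq S$, and $u\in S\setminus G$. Put $S'=S\setminus\{u\}$, $\ell=|S|$ and $g=|G|$. Let $\mu(S)$ be the probability that step 1 selects no node of $G$. Let $\nu(S)$ be the same probability for steps 2 and 3 together. By independence, monotonicity follows once we show
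$$\mu(S')\nu(S')\le\mu(S)\nu(S).\tag{8}$$
If $\ell-1-g<m$, then $\mu(S')=0$ and (8) holds. Assume $\ell-1-g\ge m$, and put
$$\eta=\frac{m}{(\ell-1)(\ell-g-1)} .$$

**The deletion helps step 1.** We have $\mu(S)=\binom{\ell-g}m/\binom\ell m$, so
$$\frac{\mu(S)}{\mu(S')}=1+\frac{gm}{\ell(\ell-g-m)}\ge1+\eta.\tag{9}$$
The inequality uses $g\ge1$ and $\ell(\ell-g-m)\le\ell(\ell-g-2)\le(\ell-1)(\ell-g-1)$.

**The deletion hurts steps 2 and 3 by no more.** Call $v\in S\setminus G$ *bad* if its response does not name a node of $G$, and let $b$ be the number of bad candidates. Let
$$\pi_j=\binom{N-\ell}{m+1-j}\Big/\binom N{m+1}$$
be the probability that $Z\cap S$ equals a given $j$-element subset of $S$. Since $\binom{N-\ell}r\le\frac Nr\binom{N-\ell}{r-1}$ and $N/m\le m/2$,
$$\pi_0\le\tfrac m2\pi_1,\qquad\pi_1\le\tfrac m2\pi_2.\tag{10}$$

Use the same $Z$ for $S$ and $S'$. There are three cases.

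- If $Z\cap S'\ne\varnothing$ and the run on $S$ selects a node of $G$, then so does the run on $S'$. Removing $u$ from $R$ removes no node of $G$ and preserves unanimity.
- If $Z\cap S=\{u\}$, the run on $S'$ misses $G$ with probability at most $b/(\ell-1)$.
- If $Z\cap S=\varnothing$, the run on $S'$ misses with probability at most $b/(\ell-1)$, and the run on $S$ misses with probability $b/\ell$.

Together with (10), these give
$$\nu(S')-\nu(S)\le\frac b{\ell-1}\Big(\pi_1+\frac{\pi_0}\ell\Big)\le\frac{mb}{2(\ell-1)}\Big(\pi_2+\frac{\pi_1}\ell\Big).$$

On the other hand, steps 2 and 3 on $S$ miss $G$ whenever $Z\cap S$ avoids $G$ and contains a bad candidate. There are $b$ such singletons and at least $b(\ell-g-1)/2$ such pairs. Thus
$$\nu(S)\ge b\pi_1+\frac{b(\ell-g-1)}2\pi_2\ge\frac{b(\ell-g-1)}2\Big(\pi_2+\frac{\pi_1}\ell\Big).$$
The last two displays give $\nu(S')\le(1+\eta)\nu(S)$. With (9), this proves (8). ∎
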